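# Optimal constants in the universal moment matching property of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal distribution, moment matching Monte Carlo with $N$ samples has variance at most $A_N$ times that of plain Monte Carlo, where $A_N\to1$ for each sufficiently regular integrand. We ask how close to $1$ this factor can be when it must hold for all integrands and the moments may be matched in any way. We show that it never equals $1$. If moments up to order $m$ are matched in dimension $n$, the smallest possible excess $A_N-1$ has exact order $N\rho^{n-5}e^{-\rho^2}$, where $\rho^2=(m!N)^{1/m}$. For the mean of a one-dimensional normal distribution, it is asymptotic to $e^{2-N}/(\pi N)$. The lower bound allows bias and arbitrary real weights, while the upper bound is attained by unbiased estimators with positive weights. The classical schemes have an excess at least of order $1/N$. For first order matching, that order becomes optimal when $n$ is much larger than $N^2$.

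## 1 Introduction

A Monte Carlo library is usually written before its integrands are known. A variance reduction technique in such a library should therefore come with a bound on the harm it can do. Some techniques have one. Proportional stratification never increases the variance, and Latin hypercube sampling increases it by a factor of at most $N/(N-1)$ [14]. Moment matching [1, 4] adjusts a sample so that its low order moments are exact. Liu [10] studied the usual affine adjustments of first and second order, and characterized normal distributions by the *asymptotic universal moment matching property*. This property says that the variance is at most $A_N$ times the plain Monte Carlo variance, with $A_N\to1$. The estimate in [10] is $A_N=1+\mathrm O(N^{-1/2})$, with an implied constant depending on the integrand.

There are many other ways to make moments exact. Random quadrature rules with polynomial exactness go back to Ermakov and Zolotukhin [3] and Haber [5]. Reweighting independent nodes by least squares attains the variance of the optimal control variate asymptotically [11, 12, 16]. The weights can also be kept positive and almost equal with high probability [13]. Normal samples with a constant sum can be negatively associated [8], which controls monotone integrands. In the other direction, Pinochet Lobos [15] showed that dependence between equally weighted nodes cannot improve on plain Monte Carlo in the worst case. These results do not say whether exact normal moments must cost anything in the worst case, or how small the cost can be.

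This paper answers both questions. The main results are Theorem 2.1 and Theorem 2.2. Proposition 2.1 treats equal weights, and Proposition 2.2 treats very high dimension. To our knowledge, neither a positive lower bound for arbitrary rules nor a superpolynomially small upper bound was previously available.

The construction borrows three ideas. Conditioning independent samples on linear constraints is standard in balanced survey sampling, where it leads to an approximate residual variance formula [2]. Prescribing the first two correlation functions of a point process is the realizability problem of [9]. Scanning the space while regressing on its unscanned part is the idea behind Khmaladze's transform [7].

We now fix definitions and notation. After an affine change of variables, $X$ has the standard normal distribution $\gamma$ on $\mathbb R^n$. Fix $m\ge1$, and let $V$ be the space of polynomials of degree at most $m$. We write $\nu(f)=\int f\,d\nu$.

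**Definition 1.1.** A *moment matching rule of order $m$* with $N$ nodes is an estimator
$$\tilde I_N(f)=\frac1N\sum_{k=1}^Na(k)f(Y(k))$$
such that, almost surely, $\tilde I_N(q)=\gamma(q)$ for all $q\in V$. The nodes $Y(k)\in\mathbb R^n$ and weights $a(k)\in\mathbb R$ may have any joint distribution not depending on $f$.

The estimators in [10] are rules of order $1$ and $2$ with $a(k)=1$.

**Definition 1.2.** The *universal constant* of a rule is the smallest $A\in[0,\infty]$ such that
$$\mathbb E\big[(\tilde I_N(f)-\gamma(f))^2\big]\le\frac AN\operatorname{Var}[f(X)]\tag{1.1}$$
for all Borel functions $f$ with $\gamma(f^2)<\infty$. Its infimum over all rules of order $m$ with $N$ nodes is denoted by $A_N^*$.

Let $\varphi$ be the column vector of orthonormal Hermite polynomials of degree at most $m$, including the constant $1$. Put
$$K(x,y)=\varphi(x)\cdot\varphi(y),\qquad R(f)=\min_{q\in V}\gamma\big((f-q)^2\big)=\gamma(f^2)-|\gamma(f\varphi)|^2 .$$

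*Remark 1.1.* Subtracting $q\in V$ from $f$ does not change the error. Hence (1.1) is equivalent to the same inequality with $R(f)$ in place of $\operatorname{Var}[f(X)]$. Thus $A$ also measures the loss relative to the optimal polynomial control variate with known coefficients.

We identify a rule with the random measure $\xi$ that gives mass $a(k)$ to $Y(k)$, so that $\xi(f)=N\tilde I_N(f)$. Coinciding nodes are merged. The positive constants $c,C$ depend only on $n$ and $m$.

## 2 Main results

The results are stated here and proved in Section 3 and Section 4. Set
$$\rho=(m!N)^{1/(2m)},\qquad \Delta_N=N\rho^{\,n-5}e^{-\rho^2}.$$

**Theorem 2.1.** *Fix $n,m\ge1$.*

*(i) We have $A_N^*>1$ for every $N$, and $A_N^*\ge1+c\Delta_N$ for all large $N$.*

*(ii) Conversely, for all large $N$ there is an unbiased rule of order $m$ with $N$ nodes and positive weights whose universal constant is at most $1+C\Delta_N$.*

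For the two orders considered in [10], this gives
$$A_N^*-1\asymp N^{(n-3)/2}e^{-N}\quad(m=1),\qquad A_N^*-1\asymp N^{(n-1)/4}e^{-\sqrt{2N}}\quad(m=2).$$
In particular, no choice of scheme removes the word "asymptotic" from the universal property. The familiar schemes are nevertheless far from optimal. Examples 3.1 and 3.2 show that affine adjustment, and every reweighting of an independent normal sample, have $A\ge1+c/N$.

*Remark 2.1.* The exponent has an informal explanation. A rule with variance exactly $R(f)/N$ would have pair intensity $N^2-NK(x,y)$ with respect to $\gamma\otimes\gamma$. This is negative where $K(x,y)>N$. Since $K(x,y)$ behaves like $(x\cdot y)^m/m!$, the obstruction comes from two nearby nodes at distance about $\rho$ from the origin. Such a pair has probability roughly $e^{-\rho^2}$.

In dimension one and for odd orders, we also determine the leading constant.

**Theorem 2.2.** *If $n=1$ and $m$ is odd, then*
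$$A_N^*=1+\Big(\frac{m\,e^{3-m}}{\pi}+\mathrm o(1)\Big)\Delta_N ,$$
*and unbiased rules with positive weights attain this asymptotic value. In particular, for $n=m=1$,*
$$A_N^*=1+(1+\mathrm o(1))\frac{e^{2-N}}{\pi N}.$$

For $m\ge2$, the nodes of an equally weighted rule satisfy $|Y(k)|^2\le nN$, so the rule is biased. Equal weights still achieve the optimal exponent.

**Proposition 2.1.** *For all large $N$ there is a rule of order $m$ with $a(1)=\dots=a(N)=1$ whose universal constant is at most $1+CN\Delta_N$.*

The dimension is fixed in these statements. When it is very large, a rescaling of the classical first order estimator is asymptotically optimal.

**Proposition 2.2.** *Let $m=1$ and $N\ge2$. Let $X(1),\dots,X(N)$ be independent copies of $X$ with sample mean $\bar X$. In every dimension, the equally weighted nodes*
$$Y(k)=\sqrt{N/(N-1)}\,\big(X(k)-\bar X\big)$$
*have universal constant at most $N/(N-1)$. Moreover, $(N-1)(A_N^*-1)\to1$ as $n/N^2\to\infty$.*

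## 3 Proof of main results: lower bounds

We begin with estimates of the kernel. Put $L=mN/\rho^2=\rho^{2m-2}/(m-1)!$.

**Lemma 3.1.** *There is a constant $b>0$ such that, for large $N$, $|x|,|y|\le2\rho$ and $\ell\ge1$,*
$$\begin{aligned}
K(x,y)-N&\ge L&&\text{if } x\cdot y\ge\rho^2+b,\\
K(x,y)-N&\le -L&&\text{if } |x\cdot y|\le\rho^2-b,\\
K(x,y)-N&\le C\ell L&&\text{if } |x\cdot y|\le\rho^2-b+\ell.
\end{aligned}\tag{3.1}$$
*For $n=1$, let $z(x)=(x^2-\rho^2-m+2)/2$. Uniformly for $xy>0$ with $z(x),z(y)$ in a bounded set,*
$$K(x,y)-N=L\big(z(x)+z(y)+\mathrm o(1)\big).\tag{3.2}$$

*Proof.* Write $t=x\cdot y$ and $s=(|x|^2+|y|^2)/2$. By Mehler's formula [6], $K$ is the sum of the coefficients of $r^0,\dots,r^m$ in
$$(1-r^2)^{-n/2}\exp\frac{rt-r^2s}{1-r^2}.$$
Collecting the terms of degree $m$ and $m-1$ in $(t,s)$ gives
$$K(x,y)=\frac{t^m}{m!}+\frac{t^{m-1}-(m-1)st^{m-2}}{(m-1)!}+\mathrm O(\rho^{2m-4}).$$
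For $m=1$ this reads $K=t+1$. Hence
$$K(x,y)-N=\frac{t^m-\rho^{2m}}{m!}+\mathrm O(L),\tag{3.3}$$
which implies (3.1) for a sufficiently large constant $b$.

In the setting of (3.2), both $t$ and $s$ equal $\rho^2+m-2+z(x)+z(y)+\mathrm o(1)$. The expansion then gives $(K-N)/L=t-\rho^2+2-m+\mathrm o(1)$, as required. ∎

The same formula shows that $|\varphi(x)|^2$ is a polynomial in $|x|^2$ with leading term $|x|^{2m}/m!$. In particular, it increases with $|x|$ outside a fixed ball.

**Lemma 3.2.** *If a rule has universal constant $A<\infty$, then for every Borel set $E$,*
$$\mathbb E\sum_{k:\,Y(k)\in E}a(k)^2\le AN\gamma(E).\tag{3.4}$$
*In particular, $A\ge1$.*

*Proof.* For a finite Borel partition $\{Q_j\}$ of $E$, inequality (1.1) gives
$$\mathbb E\sum_j\big(\xi(Q_j)-N\gamma(Q_j)\big)^2\le AN\gamma(E).$$
Take refining partitions that separate points and satisfy $\max_j\gamma(Q_j)\to0$. The sum converges pointwise to the sum in (3.4), and Fatou's lemma applies. Finally, $\sum_k a(k)=N$ implies $\sum_ka(k)^2\ge N$. ∎

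**Example 3.1.** For equal weights, (3.4) says that the average law of the nodes is at most $A\gamma$. The first order nodes $X(k)-\bar X$ have covariance $(1-1/N)I$. Comparing densities at the origin gives $A\ge(1-1/N)^{-n/2}$.

For the second order estimator of [10], a coordinate of a node is distributed as a coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$, where $d=N-1$. Its moments of order $2,4,6$ are $1$, $3d/(d+2)$ and $15d^2/((d+2)(d+4))$. The non-negative function $(x_1^3-8x_1)^2$ therefore has mean $31+6/N+\mathrm O(N^{-2})$, compared with $31$ under $\gamma$. Again $A\ge1+c/N$ for large $N$.

**Example 3.2.** Suppose that the nodes are independent copies of $X$ and the weights are arbitrary. Matching the mean requires $\sum_k(a(k)-1)X_1(k)=-\sum_kX_1(k)$. By (3.4) and the Cauchy–Schwarz inequality,
$$N(A-1)\ge\mathbb E\sum_k(a(k)-1)^2\ge\mathbb E\frac{(\sum_kX_1(k))^2}{\sum_kX_1(k)^2}=1 .$$

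The next lemma turns the obstruction in Remark 2.1 into an inequality valid for every rule.

**Lemma 3.3.** *Let $E_1,\dots,E_r$ be disjoint Borel sets with $p_i=\gamma(E_i)\le1/N$. Every rule satisfies*
$$(A-1)\Big(1+N\sum_ip_i^2\Big)\ge\sum_i\iint_{E_i\times E_i}\Big(K-N-10N\sqrt{Np_i}\Big)\,d\gamma\,d\gamma .\tag{3.5}$$

*Proof.* Assume $A<\infty$. Write $E=\bigcup_iE_i$ and
$$Z_i=\xi(E_i),\quad\lambda_i=Np_i,\quad\kappa_i=\iint_{E_i\times E_i}K\,d\gamma\,d\gamma,\quad W_i=(Z_i-1)^2\mathbf 1_{\{Z_i\ne0\}}.$$
List the non-zero numbers among the $Z_i$ and the weights of the nodes outside $E$. This list $(v_j)$ has at most $N$ entries and has sum $N$. Therefore $\sum_jv_j^2-N\ge\sum_j(v_j-1)^2$, and so
$$\sum_iW_i\le\sum_iZ_i^2+\sum_{k:\,Y(k)\notin E}a(k)^2-N.\tag{3.6}$$
By Remark 1.1, $\mathbb E(Z_i-\lambda_i)^2\le AN(p_i-\kappa_i)$. Take expectations in (3.6) and apply (3.4) to the complement of $E$. This gives
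$$\sum_i\mathbb EW_i\le N(A-1)+\sum_i\big(2\lambda_i\mathbb EZ_i-\lambda_i^2-AN\kappa_i\big).\tag{3.7}$$

To control the possible bias of $Z_i$, use the pointwise inequality
$$2\lambda_iZ_i=2\lambda_iZ_i^2-2\lambda_iZ_i(Z_i-1)\le\lambda_i(2+\lambda_i)Z_i^2+W_i.$$
We have $\mathbb EZ_i^2\le(\lambda_i+\sqrt{A\lambda_i})^2\le A\lambda_i(1+\sqrt{\lambda_i})^2$. Since $\lambda_i\le1$, it follows that
$$2\lambda_i\mathbb EZ_i\le\mathbb EW_i+A\lambda_i^2\big(2+10\sqrt{\lambda_i}\big).$$
Substitution in (3.7) yields
$$(A-1)\Big(N+\sum_i\lambda_i^2\Big)\ge A\sum_i\Big(N\kappa_i-\lambda_i^2\big(1+10\sqrt{\lambda_i}\big)\Big).$$
If the right side of (3.5) is positive, divide by $N$ and use $A\ge1$. Otherwise (3.5) is trivial. ∎

For the rest of the paper, $\{e_i\}$ is a maximal $\rho^{-1}$-separated subset of the unit sphere, and $\{U_i\}$ is its Voronoi partition. The number of cells is of order $\rho^{n-1}$. Each $U_i$ lies within distance $\rho^{-1}$ of $e_i$ and has surface measure of order $\rho^{1-n}$. For $n=1$, the cells are $\{1\}$ and $\{-1\}$.

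*Proof of Theorem 2.1(i).* For any $N$, choose $x$ with $K(x,x)>N$. Lemma 3.3, applied to one sufficiently small ball around $x$, gives $A_N^*>1$.

For large $N$, take
$$E_i=\{x:\ x/|x|\in U_i,\ \ \rho^2+b+3\le|x|^2\le\rho^2+b+4\}.$$
Then $p_i\asymp\rho^{-1}e^{-\rho^2/2}$, which decays faster than every power of $N$. For $x,y\in E_i$,
$$x\cdot y\ge(\rho^2+b+3)(1-2\rho^{-2})\ge\rho^2+b.$$
Thus (3.1) and (3.5) give $A_N^*-1\ge cL\rho^{n-3}e^{-\rho^2}=cm\Delta_N$. ∎

*Proof of the lower bound in Theorem 2.2.* Put
$$p_0=\frac{e^{-(\rho^2+m-2)/2}}{\sqrt{2\pi}\,\rho}.$$
On either half-line, the substitution $z=z(x)$ gives
$$\gamma(dx)=p_0\frac{\rho}{|x|}e^{-z}\,dz.\tag{3.8}$$
Apply Lemma 3.3 to the two sets $E_\pm=\{\pm x>0,\ -\tfrac12\le z(x)\le T\}$. Using (3.2), let $N\to\infty$ and then $T\to\infty$. We obtain
$$\liminf_{N\to\infty}\frac{A_N^*-1}{Lp_0^2}\ge2\int_{-1/2}^\infty\int_{-1/2}^\infty(z+z')e^{-z-z'}\,dz\,dz'=2e.$$
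The claim follows from
$$2eLp_0^2=\frac{m\,e^{3-m}}{\pi}\Delta_N.\tag{3.9}$$
∎

*Proof of Proposition 2.2.* The stated nodes are standard normal, with cross-covariance $-I/(N-1)$. If $f_j$ is the Hermite component of $f$ of degree $j$, Mehler's formula gives
$$N\operatorname{Var}[\tilde I_N(f)]=\sum_{j\ge1}\Big(1+\frac{(-1)^j}{(N-1)^{j-1}}\Big)\gamma(f_j^2)\le\frac N{N-1}\operatorname{Var}[f(X)].$$

For the lower bound, consider any rule with $A\le2$, and let $S=\tilde I_N(xx^{\mathrm T})$. The relation $\sum_ka(k)Y(k)=0$ implies that $S$ has rank at most $N-1$. In the Hilbert–Schmidt norm, therefore,
$$\|S-I\|^2\ge\frac{(\operatorname{tr}S)^2}{N-1}-2\operatorname{tr}S+n.$$
Applying (1.1) to the functions $x_ix_j$ and to $|x|^2$ gives
$$\mathbb E\|S-I\|^2\le\frac{An(n+1)}N,\qquad|\mathbb E\operatorname{tr}S-n|\le2\sqrt{n/N}.$$
By Jensen's inequality,
$$A\ge\frac N{N-1}-\mathrm O\Big(\frac1{\sqrt{nN}}+\frac Nn\Big),$$
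with an absolute implied constant. The error is $\mathrm o(1/N)$ when $n/N^2\to\infty$. ∎

## 4 Proof of main results: upper bounds

The rule is built from the outside inwards. We first draw at most two nodes far from the origin. We then fill a large ball with equally weighted nodes that restore the moments. A *point process* will mean a random finite sum of unit point masses.

**Definition 4.1.** A compactly supported finite measure $\nu$ is *balanced* if there is a point process $\eta$ such that
$$\mathbb E\eta=\nu,\qquad\eta(\varphi)=\nu(\varphi)\ \text{a.s.},\qquad\operatorname{Var}[\eta(f)]\le\nu(f^2)\quad\text{for all }f\in L^2(\nu).$$

Such a process has exactly $\nu(1)$ points, and it suffices to test the inequality on continuous $f$. For measures of bounded mass on a fixed closed ball, the admissible pairs $(\nu,\text{law of }\eta)$ therefore form a compact metric space. By measurable selection, the law of $\eta$ can be chosen as a Borel function of $\nu$. We use such a choice whenever $\nu$ is random.

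Fix a closed ball $B_0$ centred at the origin such that $|\varphi|$ increases radially outside $B_0$ and
$$\int_{B_0^c}|\varphi|^2\,d\gamma\le\frac1{800}.\tag{4.1}$$
The innermost nodes are supplied by the following lemma, which is proved in the Appendix.

**Lemma 4.1.** *There is $M_0$ such that $\nu=Nw\gamma|_{B_0}$ is balanced whenever $1/4\le w\le4$ and $\nu(1)$ is an integer at least $M_0$.*

The other nodes are produced by two elementary operations.

**Lemma 4.2.** *Let $\nu$ be a measure and $g\ge0$ a symmetric kernel, with $\nu(1)\max(1,\sup g)\le1$. There is a point process $\eta$ with at most two points such that $\mathbb E\eta=\nu$ and*
$$\operatorname{Var}[\eta(f)]=\nu(f^2)+\iint(g(x,y)-1)f(x)f(y)\,\nu(dx)\nu(dy).$$

*Proof.* Draw two points $x,y$ according to the measure $\frac12g(x,y)\nu(dx)\nu(dy)$. Draw one point $x$ according to $(1-\int g(x,y)\nu(dy))\nu(dx)$. These measures are non-negative and have total mass at most $\nu(1)\le1$. With the remaining probability, draw no point. Both formulae follow by direct calculation. ∎

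**Lemma 4.3.** *Let $\nu=\nu_0+\nu_1$, with $\Gamma_0=\nu_0(\varphi\varphi^{\mathrm T})$ invertible. Given a random measure $\xi_1$, put*
$$u=\Gamma_0^{-1}(\nu_1-\xi_1)(\varphi),\qquad\nu'=(1+u\cdot\varphi)\nu_0.\tag{4.2}$$
*Suppose that $\mathbb E[\xi_0\mid\xi_1]=\nu'$ and $\xi_0(\varphi)=\nu'(\varphi)$. Then $\xi=\xi_0+\xi_1$ satisfies $\xi(\varphi)=\nu(\varphi)$. If $\mathbb E\xi_1=\nu_1$, then $\mathbb E\nu'=\nu_0$ and $\mathbb E\xi=\nu$. Whether or not $\xi_1$ is unbiased, every $f$ with $\nu_0(f\varphi)=0$ satisfies*
$$\mathbb E\big[(\xi(f)-\nu(f))^2\big]=\mathbb E\big[(\xi_1(f)-\nu_1(f))^2\big]+\mathbb E\operatorname{Var}[\xi_0(f)\mid\xi_1].\tag{4.3}$$

*Proof.* We have $\nu'(\varphi)=\nu_0(\varphi)+\Gamma_0u=\nu(\varphi)-\xi_1(\varphi)$. If $\mathbb E\xi_1=\nu_1$, then $\mathbb Eu=0$. Finally, $\nu_0(f\varphi)=0$ implies $\nu'(f)=\nu_0(f)=0$, so the cross term in (4.3) vanishes. ∎

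The condition $\nu_0(f\varphi)=0$ can always be arranged by subtracting an element of $V$. This does not change the error.

We now pass from $B_0$ to balls whose radius is a fixed fraction of $\rho$.

**Lemma 4.4.** *Let $N\ge8M_0$, and let $B\supseteq B_0$ be a closed centred ball with $\sup_B|\varphi|\le\sqrt N/10$. Then $\nu=Nw\gamma|_B$ is balanced whenever $1/2\le w\le2$ and $\nu(1)$ is an integer.*

*Proof.* Divide $B\setminus B_0$ into concentric shells $S_1,S_2,\dots$, numbered from the outside. Choose them with $N\gamma(S_j)=1/8$, except that the last may have smaller mass. Let $r_j=\sup_{S_j}|\varphi|$. Radial monotonicity gives $r_{j+1}^2\le8N\int_{S_j}|\varphi|^2d\gamma$. By (4.1), $\sum_jr_j^2\le N/50$. The numbers $\varepsilon_j=20r_j^2/N$ therefore have sum at most $2/5$.

We prove the following claim by backward induction on $j$. A measure $\nu=Nw\gamma$ of integer mass on $B\setminus\bigcup_{i<j}S_i$ is balanced if
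$$\frac12\prod_{i<j}(1-\varepsilon_i)\le w\le2\prod_{i<j}(1+\varepsilon_i).$$
These bounds always lie in $[1/4,4]$. When no shell remains, the mass is at least $N/8$, and Lemma 4.1 applies.

For the induction step, let $\nu_1=\nu|_{S_j}$, $\nu_0=\nu-\nu_1$ and $\Gamma=\nu(\varphi\varphi^{\mathrm T})$. By (4.1), $\Gamma\succeq\Gamma_0\succeq(N/8)I$. Hence
$$g(x,y)=1-\varphi(x)^{\mathrm T}\Gamma^{-1}\varphi(y)$$
lies in $[0,2]$ on $S_j\times S_j$. Since $\nu_1(1)\le1/2$, Lemma 4.2 provides a process $\xi_1$ for $\nu_1$ and $g$.

In (4.2) we have $|u|\le(8/N)(2+\frac12)r_j$. Thus $|u\cdot\varphi|\le\varepsilon_j$ on the support of $\nu_0$, provided $|\varphi|\le r_j$ there. This holds if $B_0$ was chosen large enough that $|\varphi|$ attains its maximum over $B_0$ on the boundary, as we may assume. The measure $\nu'$ has integer mass $\nu(1)-\xi_1(1)$, so it is balanced by induction. Let $\xi_0$ be the corresponding process.

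For $f$ with $\nu_0(f\varphi)=0$, equation (4.3) gives
$$\operatorname{Var}[\xi(f)]\le\nu_1(f^2)-\nu(f\varphi)^{\mathrm T}\Gamma^{-1}\nu(f\varphi)+\nu_0(f^2)=\min_{q\in V}\nu\big((f-q)^2\big).$$
The variance and the minimum are unchanged by adding elements of $V$ to $f$. So the bound holds for all $f$, and $\nu$ is balanced. The case $j=1$ is the lemma. ∎

It remains to design the outermost nodes. Fix $0<\theta\le1/20$, and set
$$B=\{|x|\le\theta\rho\},\qquad G=\{\theta\rho<|x|\le2\rho\},\qquad F=\{|x|>2\rho\}.$$
In the next lemma, $1+H/N$ will be the pair correlation of the nodes in $B^c=G\cup F$, and $1-\delta$ will be their weight.

**Lemma 4.5.** *For large $N$ there are a function $\delta:B^c\to[0,1)$ and a symmetric kernel $H$ on $B^c\times B^c$ with the following properties. All integrals are over $B^c$.*

*(a) $-N\le H\le N^C$, $\ \sup_G\delta\to0$, and $\delta=1-1/|\varphi|$ on $F$.*

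*(b) For every square integrable $f$,*
$$\iint H(x,y)f(x)f(y)\,d\gamma\,d\gamma\le\int\delta f^2d\gamma-\Big|\int f\varphi\,d\gamma\Big|^2 .$$

*(c) We have*
$$\int\frac{\delta}{1-\delta}\,d\gamma\le C\Delta_N,\qquad\int\delta|\varphi|^2d\gamma\le CN\Delta_N .$$
*If $n=1$ and $m$ is odd, the first constant can be taken to be $me^{3-m}/\pi+\mathrm o(1)$.*

*Proof.* We first find finitely many non-negative functions $\sigma_j,\chi_j$ supported in $G$ such that
$$D(x,y)=\sum_j\big[\sigma_j(x)\chi_j(y)+\chi_j(x)\sigma_j(y)-\chi_j(x)\chi_j(y)\big]$$
satisfies
$$LD\ge K-N\ \text{ on }G\times G,\qquad L\sum_j\gamma(\sigma_j)^2\le C\Delta_N.\tag{4.4}$$

For integers $1\le\ell\le4\rho^2$, define
$$\begin{aligned}
Q_{i\ell}&=\{x\in G:\ x/|x|\in U_i,\ \ \ell-1<|x|^2-\rho^2+b\le\ell\},\\
\Omega_{i\ell}&=\{y\in G:\ \operatorname{dist}(y/|y|,\{e_i,-e_i\})\le3\sqrt\ell/\rho\}.
\end{aligned}$$
Set $\sigma_{i\ell}=C_1\ell^{n+1}\mathbf 1_{Q_{i\ell}}$ and $\chi_{i\ell}=c_1\ell^{-n}\mathbf 1_{\Omega_{i\ell}}$. For each $\ell$, a point belongs to at most $C\ell^{(n-1)/2}$ of the sets $\Omega_{i\ell}$. We can therefore choose $c_1$ so that $\sum_{i,\ell}\chi_{i\ell}^2\le1$. Then $D\ge-1$, and (3.1) gives $LD\ge K-N$ when $|x\cdot y|\le\rho^2-b$.

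Suppose instead that $|x\cdot y|>\rho^2-b$, with $|y|\le|x|$. Then $x\in Q_{i\ell}$ for some $i,\ell$, and
$$\frac{|x\cdot y|}{|x||y|}\ge\frac{\rho^2-b}{\rho^2-b+\ell}\ge1-\frac{2\ell}{\rho^2}.$$
Hence $y\in\Omega_{i\ell}$ and $D(x,y)\ge c_1C_1\ell-1$. The last inequality of (3.1) gives $LD\ge K-N$ once $C_1$ is large enough. Since $\gamma(Q_{i\ell})\le C\rho^{-1}e^{-(\rho^2+\ell)/2}$,
$$L\sum_{i,\ell}\gamma(\sigma_{i\ell})^2\le CL\rho^{n-3}e^{-\rho^2}\sum_{\ell\ge1}\ell^{2n+2}e^{-\ell}\le C\Delta_N.$$
This proves (4.4).

For $n=1$ and odd $m$, we make a sharper choice:
$$s(x)=\frac{K(x,x)-N}{2L},\qquad\chi_\pm=\mathbf 1_{G\cap\{\pm x>0\}},\qquad\sigma_\pm=\big(s+\tfrac12\big)_+\chi_\pm.$$
If $xy<0$, then $D=0$, and $K\le N$ by (3.3). If $xy>0$, the inequality $2K(x,y)\le K(x,x)+K(y,y)$ gives
$$K(x,y)-N\le L(s(x)+s(y))\le LD(x,y).$$
By (3.1), $\sigma_\pm$ vanishes for $x^2\le\rho^2-b$ and is at most $C(1+z(x)_+)$. Dominated convergence, (3.2) and (3.8) now yield
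$$\frac{\gamma(\sigma_\pm)}{p_0}\to\int_{-1/2}^\infty\big(z+\tfrac12\big)e^{-z}dz=e^{1/2}.$$
By (3.9), the constant in (4.4) is then $me^{3-m}/\pi+\mathrm o(1)$.

With either choice, put $H=LD-K$ on $G\times G$ and $H=0$ elsewhere. Let $\tau=e^{-3\rho^2/2}$, and define
$$\delta=\tau+L\sum_j\gamma(\sigma_j)\sigma_j\ \text{ on }G,\qquad\delta=1-1/|\varphi|\ \text{ on }F.$$
The $\sigma_j$ have disjoint supports and are bounded by a power of $N$. Their integrals decay faster than every power of $N$. Together with (4.4), this gives (a). Property (c) follows from (4.4), the bound $|\varphi|^2\le CN$ on $G$, and
$$\int_F|\varphi|^2d\gamma\le C\rho^Ce^{-2\rho^2}=\mathrm o(\tau),\qquad\tau=\mathrm o(\Delta_N).\tag{4.5}$$

For (b), completing the square and applying the Cauchy–Schwarz inequality gives
$$\iint Df(x)f(y)\,d\gamma\,d\gamma\le\sum_j\gamma(\sigma_jf)^2\le\sum_j\gamma(\sigma_j)\gamma(\sigma_jf^2).$$
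Let $\alpha=\int_Gf\varphi\,d\gamma$ and $\beta=\int_Ff\varphi\,d\gamma$. Then
$$\iint Hf(x)f(y)\,d\gamma\,d\gamma+|\alpha+\beta|^2=L\iint Df(x)f(y)\,d\gamma\,d\gamma+2\alpha\cdot\beta+|\beta|^2.$$
Bessel's inequality and (4.5) show that
$$2\alpha\cdot\beta+|\beta|^2\le\tau|\alpha|^2+(1+\tau^{-1})|\beta|^2\le\tau\int_Gf^2d\gamma+\frac12\int_Ff^2d\gamma .$$
Since $\delta\ge1/2$ on $F$, property (b) follows. ∎

*Proof of Theorem 2.1(ii) and of the upper bound in Theorem 2.2.* Let $\nu_0=N\gamma|_B$ and $\nu_1=N\gamma|_{B^c}$. The mass of $(1-\delta)^{-1}\nu_1$ decays faster than every power of $N$. So Lemma 4.2 applies to this measure with $g=1+H/N$. Give each resulting node $x$ the weight $1-\delta(x)$, and call the weighted measure $\xi_1$. Then $\mathbb E\xi_1=\nu_1$, and Lemma 4.5(b) gives
$$\begin{aligned}
\frac1N\operatorname{Var}[\xi_1(f)]&=\int_{B^c}(1-\delta)f^2d\gamma+\iint Hf(x)f(y)\,d\gamma\,d\gamma\\
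&\le\int_{B^c}f^2d\gamma-\Big|\int_{B^c}f\varphi\,d\gamma\Big|^2.
\end{aligned}\tag{4.6}$$

Define $u$ and $\nu'$ by (4.2). For large $N$ we have $\Gamma_0\succeq(N/2)I$, $|\nu_1(\varphi)|=\mathrm o(1)$, and
$$\sup_{B^c}(1-\delta)|\varphi|\le(2^m+\mathrm o(1))\sqrt N,\qquad\sup_B|\varphi|=(\theta^m+\mathrm o(1))\sqrt N.$$
Since $\xi_1$ has at most two nodes,
$$\sup_B|u\cdot\varphi|\le4(2\theta)^m+\mathrm o(1)\le9\theta.\tag{4.7}$$

Let $J\le2$ be the number of nodes of $\xi_1$, and let $Z=\xi_1(1)\le J$. The measure $\nu'$ has mass $N-Z$. Put
$$\bar a=\frac{N-Z}{N-J}\in\Big[1,\frac N{N-2}\Big].$$
Then $\nu'/\bar a$ has mass $N-J$, and it is balanced by (4.7) and Lemma 4.4. Draw the corresponding process and give each point the weight $\bar a$. This defines $\xi_0$. By Lemma 4.3, $\xi_0+\xi_1$ is an unbiased moment matching rule with $N$ nodes and positive weights.

We have $\operatorname{Var}[\xi_0(f)\mid\xi_1]\le\bar a\,\nu'(f^2)$. Using $\mathbb E\nu'=\nu_0$ and (4.7), we obtain
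$$\mathbb E\operatorname{Var}[\xi_0(f)\mid\xi_1]\le\big(1+(1+9\theta)\mathbb E(\bar a-1)\big)\nu_0(f^2),\tag{4.8}$$
where
$$\mathbb E(\bar a-1)\le\frac{\mathbb E(J-Z)}{N-2}=\frac N{N-2}\int_{B^c}\frac\delta{1-\delta}\,d\gamma .$$
Normalize $f$ so that $\nu_0(f\varphi)=0$. Then
$$\int_{B^c}f\varphi\,d\gamma=\gamma(f\varphi),\qquad\int_Bf^2d\gamma=\min_{q\in V}\int_B(f-q)^2d\gamma\le R(f).$$
Combining (4.3), (4.6) and (4.8) shows that the universal constant satisfies
$$A\le1+(1+9\theta)\frac N{N-2}\int_{B^c}\frac\delta{1-\delta}\,d\gamma .$$
With $\theta=1/20$, Lemma 4.5(c) proves Theorem 2.1(ii). For Theorem 2.2, use the sharp constant in that lemma, let $N\to\infty$, and then let $\theta\to0$. ∎

*Proof of Proposition 2.1.* We reduce the intensity of the outer nodes and keep their weights equal to $1$. Take $\theta=1/20$ and $w=(1-2\delta)_+$ on $B^c$, so that $w=0$ on $F$. Let $\xi_1$ be the process of Lemma 4.2 for $w\nu_1$ and $g=1+H/N$.

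The bound (4.7) still holds, and $\nu'$ now has integer mass. Lemma 4.4 supplies a point process $\xi_0$ for $\nu'$. Thus $\xi=\xi_0+\xi_1$ is an equally weighted moment matching rule with $N$ nodes.

Assume $\nu_0(f\varphi)=0$, and put
$$\varepsilon=\int_{B^c}(1-w)|\varphi|^2d\gamma,\quad S=\int_{B^c}(1-w)f^2d\gamma,\quad v=\int_{B^c}(1-w)f\varphi\,d\gamma .$$
Then $\varepsilon\le CN\Delta_N$ and $|v|^2\le\varepsilon S$. The bias of $\xi_1(f)$ is at most $N|v|$ in absolute value. Apply Lemma 4.5(b) to $wf$, and use $w+\delta w^2\le1-(1-w)/2$. This gives
$$\begin{aligned}
\frac1N\mathbb E\big[(\xi_1(f)-\nu_1(f))^2\big]&\le\int_{B^c}f^2d\gamma-\frac S2-|\gamma(f\varphi)-v|^2+N\varepsilon S\\
&\le\int_{B^c}f^2d\gamma-(1-4\varepsilon)|\gamma(f\varphi)|^2 .
\end{aligned}$$
The last step uses $N\varepsilon\le1/4$ and $2|\gamma(f\varphi)||v|\le4\varepsilon|\gamma(f\varphi)|^2+S/4$.

Next, $|\mathbb Eu|\le2\int_{B^c}(1-w)|\varphi|\,d\gamma$ and $\sup_B|\varphi|\le\inf_{B^c}|\varphi|$. Hence $\mathbb E\nu'(f^2)\le(1+2\varepsilon)\nu_0(f^2)$. By (4.3),
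$$N\,\mathbb E\big[(\tilde I_N(f)-\gamma(f))^2\big]\le R(f)+6\varepsilon\gamma(f^2).$$
Finally, $|\gamma(f\varphi)|^2\le\gamma(f^2)\int_{B^c}|\varphi|^2d\gamma\le\gamma(f^2)/2$. Thus $\gamma(f^2)\le2R(f)$ and $A\le1+12\varepsilon$. ∎

## 5 Conclusions

Matching the moments of a normal distribution exactly has a positive worst-case cost at every sample size. Theorem 2.1 gives the order of this cost for every fixed dimension and every order of matching. Theorem 2.2 gives its leading constant for odd orders in dimension one. The cost decays faster than every power of $N$, even with equal weights, whereas the classical schemes lose at least a multiple of $1/N$.

The upper bounds are existence results and do not supply an efficient sampler. We have not determined the leading constant for even $m$ or for $n\ge2$. The transition between fixed dimension and the regime $n\gg N^2$ of Proposition 2.2 also remains open.

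## Appendix

*Proof of Lemma 4.1.* Write $M=\nu(1)$ and $P=\nu/M$. The Lebesgue density of $P$ on $B_0$ lies between two positive constants. All estimates below are uniform in $P$ and in the parameter $h$ introduced next.

Let $T:B_0\to\mathbb R^r$ list the non-constant monomials of degree at most $m$, centred under $P$. Let $\Pi^\perp$ be the orthogonal projection onto $V^\perp$ in $L^2(P)$. The Gram matrix of the monomials is uniformly positive definite, so $\Pi^\perp$ is uniformly bounded on $L^\infty(P)$.

Let $\mathcal H$ be the space of pairs $h=(h_1,h_2)$ of bounded functions on $B_0$ and $B_0^2$ such that $h_2$ is symmetric and
$$\Pi^\perp h_1=h_1,\qquad(\Pi^\perp\otimes\Pi^\perp)h_2=h_2.$$
Give it the norm $\|h\|=\max(\|h_1\|_\infty,\|h_2\|_\infty)$. For $\|h\|\le1/4$, the function
$$g(x,y)=1+M^{-3/4}\big(h_1(x)+h_1(y)\big)+h_2(x,y)$$
is a probability density with respect to $P\otimes P$, with values in $[1/4,7/4]$.

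Draw $\lfloor M/2\rfloor$ independent pairs with this density. If $M$ is odd, add an independent point with law $P$. We call the pairs and the possible single point *blocks*. The sum of $T$ over a block is bounded and has mean zero.

*Step 1: a local limit estimate.* We use the following form of van der Corput's lemma [17, Chapter VIII]. For a smooth compactly supported function $\omega$,
$$\Big|\int e^{\mathrm i\zeta\cdot T(x)}\omega(x)\,dx\Big|\le C_\omega|\zeta|^{-1/m}.\tag{A.1}$$
Here $T$ is extended polynomially, and its centring affects only the phase.

Let $\psi$ be the characteristic function of the sum of $T$ over a pair. The law of the pair dominates a fixed multiple of $\omega\otimes\omega$, for a fixed smooth probability density $\omega$ supported in $B_0$. Under $\omega$, the vector $T$ has non-singular covariance. Its characteristic function has modulus less than $1$ away from the origin, and tends to zero by (A.1). It follows that
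$$|\psi(\zeta)|\le e^{-c\min(|\zeta|^2,1)}.$$

The law of the pair is also dominated by a fixed multiple of a smooth compactly supported product density. By (A.1) and this domination, the sum over a sufficiently large fixed number $j$ of pairs has a uniformly bounded density. Plancherel's theorem gives $\int|\psi|^{2j}\le C$.

For large $M$, the sum over all blocks therefore has a uniformly continuous density $p$. The same holds for the density $\tilde p$ obtained by omitting one or two blocks. In their Fourier inversion formulae, the region $|\zeta|>1$ contributes $\mathrm O(e^{-cM})$. On $|\zeta|\le1$, the integrands are bounded by $e^{-cM|\zeta|^2}$.

Let $\Sigma$ be the covariance of a pair sum. Its eigenvalues lie between positive constants, and $\psi(\zeta)=1-\frac12\zeta^{\mathrm T}\Sigma\zeta+\mathrm O(|\zeta|^3)$. Rescaling $\zeta$ by $\sqrt M$ shows that both $p(0)$ and $\tilde p(0)$ equal
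$$(1+\mathrm o(1))(\pi M)^{-r/2}(\det\Sigma)^{-1/2}.$$
Expanding $e^{\mathrm i\zeta\cdot z}$ to second order on $|\zeta|\le1$ now gives, uniformly for bounded $z$,
$$\frac{\tilde p(-z)}{p(0)}=q_0+q_1(z)+q_2(z)+\mathrm O(M^{-3/2}).\tag{A.2}$$
Here $q_0=1+\mathrm o(1)$, $q_1$ is linear with coefficients $\mathrm O(M^{-1/2})$, and $q_2$ is a quadratic form with coefficients $\mathrm O(M^{-1})$.

*Step 2: conditioning.* Condition on the total sum having norm at most $\epsilon$, and let $\epsilon\to0$. Compactness of $B_0^M$ gives a weak limit point $\mathbb P_h$, under which the total sum is exactly zero. Under $\mathbb P_h$, the law of any one or two blocks is their original law multiplied by $\tilde p(-z)/p(0)$, where $z$ is their sum.

Orthogonality to $V$ gives
$$\int g(x,y)P(dy)=g_0(x),\qquad\int g(x,y)\big(T(x)+T(y)\big)P(dy)=g_0(x)T(x),$$
where $g_0=1+M^{-3/4}h_1$. For the single point, read $g_0=1$. Inserting these identities in (A.2) gives the following densities with respect to $P$ or $P\otimes P$. The errors are measured in $L^\infty$.

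- A point belonging to a pair has density $q_0M^{-3/4}h_1+\mathrm O(M^{-1})$ plus an element of $V$. The single point has bounded density.
- The two points of a pair have joint density $1+h_2+\mathrm o(1)$.
- Two points in different blocks have joint density
$$g_0(x)g_0(y)\big[q_0+q_1(T(x)+T(y))\big]+v(x)+\tilde v(y)+2q_2(T(x),T(y))+\mathrm O(M^{-3/2}).$$
Here $v,\tilde v$ are bounded functions, and $q_2(\cdot,\cdot)$ is the bilinear form associated with $q_2$.

In the last expression, the terms containing both $h_1(x)$ and $h_1(y)$ are $\mathrm O(M^{-3/2})$. Every other explicit term belongs to $V$ in at least one variable. So its image under $\Pi^\perp\otimes\Pi^\perp$ is $\mathrm O(M^{-3/2})$.

Let $\alpha_h$ be the sum of the $M$ one-point densities. Let $\beta_h$ be the sum of the joint densities over all ordered pairs of distinct indices. There are $M+\mathrm O(1)$ ordered pairs within blocks and at most $M^2$ others. Hence
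$$\Phi(h):=\Big(M^{-1/4}\Pi^\perp\alpha_h,\ M^{-1}(\Pi^\perp\otimes\Pi^\perp)\beta_h\Big)=h+\mathrm o(1)\quad\text{in }\mathcal H .$$
Choose $M_0$ so that $\|\Phi(h)-h\|\le1/8$ whenever $M\ge M_0$ and $\|h\|\le1/4$.

*Step 3: removing the error by mixing.* Define
$$h^{(0)}=0,\qquad h^{(j+1)}=2\big(h^{(j)}-\Phi(h^{(j)})\big).$$
All these parameters have norm at most $1/4$, and
$$\sum_{j\ge0}2^{-j-1}\Phi(h^{(j)})=\sum_{j\ge0}\big(2^{-j-1}h^{(j)}-2^{-j-2}h^{(j+1)}\big)=0 .$$
Let $\eta$ be the point process whose points have the mixture law $\sum_{j\ge0}2^{-j-1}\mathbb P_{h^{(j)}}$. Then $\eta(\varphi)=\nu(\varphi)$ almost surely. Its summed densities $\alpha,\beta$ satisfy $\Pi^\perp\alpha=0$ and $(\Pi^\perp\otimes\Pi^\perp)\beta=0$.

Thus $\alpha\in V$. Exactness gives $P(\alpha q)=MP(q)$ for all $q\in V$, so $\alpha=M$ and $\mathbb E\eta=\nu$. For $f\perp V$,
$$\mathbb E[\eta(f)^2]=MP(f^2)+\iint\beta(x,y)f(x)f(y)\,dP\,dP=\nu(f^2).$$
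For general $f$, exactness gives $\operatorname{Var}[\eta(f)]=\nu((\Pi^\perp f)^2)\le\nu(f^2)$. Hence $\nu$ is balanced. ∎

## References

1. J. Barraquand. Numerical valuation of high dimensional multivariate European securities. *Management Science* 41 (1995).
2. J.-C. Deville and Y. Tillé. Variance approximation under balanced sampling. *J. Statist. Plann. Inference* 128 (2005).
3. S. M. Ermakov and V. G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.* 5 (1960).
4. P. Glasserman. *Monte Carlo Methods in Financial Engineering.* Springer, 2004.
5. S. Haber. Stochastic quadrature formulas. *Math. Comp.* 23 (1969), 751–764.
6. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
7. E. V. Khmaladze. Martingale approach in the theory of goodness-of-fit tests. *Theory Probab. Appl.* 26 (1981).
8. T. Koike, L. Lin and R. Wang. Joint mixability and notions of negative dependence. arXiv:2204.11438.
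9. T. Kuna, J. L. Lebowitz and E. R. Speer. Realizability of point processes. *J. Stat. Phys.* 129 (2007).
10. X. Liu. Asymptotic universal moment matching properties of normal distributions. arXiv:2508.03790.
11. G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761.
12. Y. Nakatsukasa. Approximate and integrate: Variance reduction in Monte Carlo integration via function approximation. arXiv:1806.05492.
13. S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
14. A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34 (1997).
15. A. Pinochet Lobos. On the optimality of the Monte-Carlo estimator. arXiv:1903.06006.
16. F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56 (2019).
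17. E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press, 1993.
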